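# A Short Proof of Private Spectral Approximation over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Upadhyay and Upadhyay (2021) showed that the graph formed by the last $W$ updates of a stream can be spectrally approximated in small space under differential privacy. We give a short proof of their theorem. Each edge gets a classical sliding window counter, started at a random position, and we add geometric noise to the number of timestamps that the counter stores. The algorithm never compares two matrices. The proof also gives pure differential privacy, and it lowers the dependence of the space bound on the number of vertices from $n^3$ to $n^2\log n$.

## 1 Introduction

The Laplacian of a graph determines its cuts and is the input to spectral clustering, so one private approximation of it serves many analyses. When edges record contacts or transactions, the analyst often cares only about the recent ones, while all of them remain sensitive. Bolot et al. (2013) studied private sums under this kind of requirement. Arora, Upadhyay and Upadhyay (2021), henceforth AUU, studied graphs. Their main result (Theorem 2 there) gives a private spectral approximation of the last $W$ updates to an $n$-vertex graph, with relative error $\rho$, in space $O(\min\{W,\ n^3\log W/\rho\})$.

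Their proof lifts the smooth histograms of Braverman and Ostrovsky (2010) from numbers to matrices. It keeps a list of noisy graphs and prunes the list by tests in the semidefinite order. A case analysis shows that pruning preserves a *smooth Laplacian property*, and an eigenvalue count bounds the length of the list.

Our contribution is a proof that needs none of these steps. It rests on one observation about the *wave* counter of Gibbons and Tirthapura (2004). If the wave starts at a uniformly random position, then its size is exactly a randomized rounding of the window sum to a floating-point grid. Privacy then follows from a bound on one derivative, and accuracy from the matrix Bernstein inequality.

**Notation.** Throughout, $n,W\ge2$ and $\log$ has base 2. The letter $e$ ranges over all pairs of vertices. For $e=\{u,v\}$, let $L_e=(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top$, where $\mathbf 1_u$ is a standard basis vector. A graph $\mathcal G$ with weights $w_e$ has Laplacian $L_{\mathcal G}=\sum_e w_eL_e$. In particular, $L_{K_n}=\sum_eL_e$ is $n$ times the projection orthogonal to the all-ones vector. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the spectral norm.

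## 2 Problem setup and main results

The input is an arbitrary fixed stream whose $t$-th update adds a weight $w^{(t)}\in[0,1]$ to an edge $e^{(t)}$. At time $T$ the *window* consists of the updates with $T-W<t\le T$, and $L_W$ is the Laplacian of the graph they form. Two streams are *neighbors* if they differ in one update, which may lie anywhere in the stream. Both its edge and its weight may change.

**Definition 1.** An algorithm $M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[M(\mathsf S)\in E]\le \exp(\epsilon)\Pr[M(\mathsf S')\in E]+\delta$$
for all neighbors $\mathsf S,\mathsf S'$ and all events $E$.

As in AUU (Section 3 and Remark 1), the algorithm makes one release, at an arbitrary time $T$ that it does not know in advance, and privacy refers to that release. Section 4 shows that their theorem has to be read this way. The released graph $\widetilde{\mathcal G}$ should satisfy
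$$(1-\rho)L_W+c_1\tau L_{K_n}\ \preceq\ L_{\widetilde{\mathcal G}}\ \preceq\ (1+\rho)L_W+c_2\tau L_{K_n} \tag{1}$$
for constants $0<c_1<c_2$ and a small $\tau$. Like the Gaussian weights of AUU, individual weights of $\widetilde{\mathcal G}$ may be negative.

Space is counted in words. A word holds a real weight or counter, or $\Theta(\log(nW+\epsilon W))$ bits. Elementary arithmetic and sampling take unit time. A graph is returned by reference, and its weights can then be listed in constant time each.

### 2.1 Main results

**Theorem 1.** *For every $c\ge1$ there are constants $0<c_1<c_2$ with the following property. Let $\epsilon>0$, $\rho\in(0,1/2)$ and $\tau\ge\frac1\epsilon\sqrt{\frac{\log n}{n}}$. There is a data structure that uses space*
$$O\!\left(\min\left\{W,\ \frac{n^2\log n\,\log W}{\rho}\right\}\right)$$
*and amortized time $O(n^2\log(W+\epsilon W))$ per update, and that at any time $T$ returns a graph $\widetilde{\mathcal G}$ in $O(1)$ time. This graph is $(\epsilon,0)$-differentially private and satisfies (1) with probability at least $1-n^{-c}$.*

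Theorem 2 of AUU follows, for every $\delta\in(0,1]$, by taking
$$\tau=\sqrt{\frac{\log n\,\log(W/\delta)}{n\epsilon^2}}.$$
AUU ask whether the space must be cubic in $n$ or can be quadratic. Theorem 1 is quadratic up to a factor $\log n$.

We know of no earlier alternative proof of their theorem. Upadhyay and Upadhyay (2020) treat general matrices by a similar method of checkpoints and semidefinite tests. The closest different route is the transformation of Blocki et al. (2023), which makes approximation algorithms private by smooth sensitivity and could be applied to a counter for each edge. It runs the counter at relative accuracy proportional to $\epsilon\rho$, so the space gains a factor $1/\epsilon$ that the theorem does not allow. The sliding window algorithms of Bolot et al. (2013) and Epasto et al. (2023) release an answer at every step, which forces a larger additive error (Section 4).

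The only outside result in our proof is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied with both signs). Let $X_i$ be finitely many independent symmetric $n\times n$ random matrices with $\mathbb EX_i=0$, $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then for $t>0$,
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le 2n\exp\left(-\frac{t^2}{2v+2Rt/3}\right).$$
We use it in the following form, which plays the role of the Gaussian bound in Theorem 3 of AUU. Put $b=\lceil(c+3)\log n\rceil$.

**Lemma 1.** *There is a constant $C=C(c)$ such that the following holds. If the $\xi_e$ are independent, with $\mathbb E\xi_e=0$, $\mathbb E\xi_e^2\le5$ and $|\xi_e|\le b$, then with probability at least $1-n^{-c}/2$,*
$$-C\sqrt{\tfrac{\log n}{n}}\,L_{K_n}\ \preceq\ \sum_e\xi_eL_e\ \preceq\ C\sqrt{\tfrac{\log n}{n}}\,L_{K_n}.$$

*Proof.* Since $L_e^2=2L_e$, the inequality applies to $X_e=\xi_eL_e$ with $R=2b$ and $v=10n$. Take $t=C\sqrt{n\log n}$ with $C\ge1$. As $b\sqrt{n\log n}=O(n)$, the failure probability is at most $2n\exp(-\Omega(C\log n))$, which is below $n^{-c}/2$ for large $C$. The sum annihilates the all-ones vector, so when its norm is at most $t$ it lies between $\pm(t/n)L_{K_n}$. □

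## 3 Proof of Theorem 1

Every $L_e$ is positive semidefinite, so approximating each edge weight within a factor $1\pm\rho$ also approximates the Laplacian. Without privacy, one sliding window counter per edge would therefore suffice (Datar et al., 2002; Gibbons and Tirthapura, 2004). The obstacle is that changing one update can move such a counter's estimate by about $\rho$ times the whole count. A random start makes these jumps correspondingly unlikely.

Section 3.1 defines the counter and finds the distribution of its size. Section 3.2 derives privacy, Section 3.3 counts space and time, and Section 3.4 proves (1). We use the parameters
$$k=2\lceil b/\rho\rceil,\qquad J=\lceil\log(W+\epsilon W)\rceil .$$
Let $x_e$ be $\epsilon/2$ times the total weight of $e$ in the window. Thus
$$L_W=\frac2\epsilon\sum_ex_eL_e,\qquad 0\le x_e<2^J.$$

### 3.1 Saving space

Define an increasing grid $(g_r)_{r\in\mathbb Z}$ by
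$$g_r=r\quad(r\le 2k),\qquad g_{jk+m}=m2^j\quad(j\ge1,\ k\le m\le2k).$$
For illustration, $k=2$ would give $\dots,0,1,2,3,4,6,8,12,16,24,\dots$. Call the intervals $[g_r,g_{r+1})$ *cells*. The cells below $2k$ have length 1, and those in $[k2^j,k2^{j+1})$ have length $2^j$. In particular,
$$g_{r+1}\le(1+1/k)\,g_r\qquad\text{for }r\ge k. \tag{2}$$
The *level* of an integer $i$ is the largest $\ell\le J$ such that $2^\ell$ divides $i$.

---

**Algorithm 1** Shifted-Wave (run independently for each pair $e$)

1. **Start.** Draw a real number $s$ uniformly from $[0,2^J)$. Create empty queues $Q_0,\dots,Q_J$.
2. **Update at time $t$.** Let $w=w^{(t)}$ if $e^{(t)}=e$, and $w=0$ otherwise.
   - For each integer $i\in(s,\ s+\epsilon w/2]$, append the timestamp $t$ to $Q_{\mathrm{level}(i)}$.
   - Add $\epsilon w/2$ to $s$.
   - In each queue, keep only the $k$ newest entries and delete timestamps that are at most $t-W$.
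3. **Release.** Let $N_e$ be the total number of entries in the queues. Draw an independent integer $Z_e$ with $\Pr[Z_e=z]=2^{-|z|}/3$. Give $e$ the weight
$$\frac2\epsilon\,g_{N_e+Z_e}+4C\tau .$$

---

Step 2 is the wave of Gibbons and Tirthapura (2004). Rounding by a random offset is also an old idea, which Ding et al. (2017) use for private counters on an evenly spaced grid. The next lemma shows that a single offset handles all scales of the wave at once.

**Lemma 2.** *If $g_r\le x_e<g_{r+1}$, then $N_e\in\{r,r+1\}$ and*
$$\Pr[N_e=r+1]=\frac{x_e-g_r}{g_{r+1}-g_r}. \tag{3}$$

*Proof.* Let $s$ be the value of the counter at time $T$. Say that an integer $i\le s$ has *age* $s-i$. Call it *recent* if it is one of the $k$ largest integers of its level that are at most $s$. During the window the counter passed exactly the integers in $(s-x_e,s]$. Hence $N_e$ is the number of recent integers of age less than $x_e$.

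Integers of level $\ell<J$ are spaced $2^{\ell+1}$ apart, so they are recent exactly when their age is below $k2^{\ell+1}$. Those of level $J$ are recent when their age is below $k2^J$. Consider a cell of length $2^j$ in $[0,k2^J)$. It follows that an integer whose age lies in this cell is recent exactly when its level is at least $j$, that is, when it is a multiple of $2^j$.

Each such cell therefore contains the age of exactly one recent integer. This age is uniform in the cell, because $s$ is uniform modulo $2^j$. The $r$ cells in $[0,g_r)$ each contribute 1 to $N_e$. The cell containing $x_e$ contributes 1 with probability (3), and later cells contribute nothing. □

The distribution of $N_e$ thus depends on the stream only through $x_e$.

### 3.2 Adding privacy

The noise $Z_e$ is that of the geometric mechanism (Ghosh et al., 2012). Aumüller et al. (2021, Lemma 4.1) showed that scaling and random rounding turn noise of constant size into $\epsilon$-privacy. The calculation below adapts theirs to our grid and noise.

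Fix $z\in\mathbb Z$, and let $p_z(x)=\Pr[N_e+Z_e=z]$ when $x_e=x$. By Lemma 2, $p_z$ is the piecewise linear function with values $p_z(g_r)=2^{-|z-r|}/3$. The values at the two ends of a cell differ by a factor of 2, so their difference equals the smaller of them. Cells have length at least 1, so $|p_z'|\le p_z$ inside every cell. Hence $\ln p_z$ is 1-Lipschitz.

Neighboring streams satisfy $\sum_e|x_e-x'_e|\le\epsilon$. The edges use independent randomness, so the probabilities of any outcome $(N_e+Z_e)_e=(z_e)_e$ under the two streams have ratio
$$\prod_e\frac{p_{z_e}(x_e)}{p_{z_e}(x'_e)}\le\exp\Big(\sum_e|x_e-x'_e|\Big)\le\exp(\epsilon).$$
The graph $\widetilde{\mathcal G}$ is a fixed function of this outcome, so it is $(\epsilon,0)$-differentially private.

### 3.3 Maintaining the data structure

If $W\ge n^2k\log W$, run Algorithm 1, keeping $s$ modulo $2^J$ and timestamps modulo $2W$. Store equal timestamps in a queue as one record with a multiplicity. Each edge then has at most $k(J+1)$ records of $O(\log W)$ bits. A word has $\Omega(J)$ bits, so these fit in $O(k\log W)$ words. An update adds at most one record to each queue, so the amortized time over all edges is $O(n^2J)$.

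If $W<n^2k\log W$, store the window itself and a list of the nonzero $x_e$, sorted by edge. This takes $O(W)$ space and $O(n^2)$ time per update. In step 3, draw the $N_e$ independently from (3), which leaves the distribution of the output unchanged. Since $k=O(\log n/\rho)$, both cases meet the stated bounds.

When $W\ge n^2$, these bounds leave room to recompute and store all of $\widetilde{\mathcal G}$ after each update, and the release returns a pointer to it. When $W<n^2$, a table of all the weights need not fit in space $O(W)$. The release then returns an iterator that runs through the pairs in order and performs step 3 in constant time for each.

### 3.4 Randomized rounding implies spectral approximation

The noise is symmetric, with $\mathbb EZ_e^2=4$ and $\Pr[|Z_e|\ge b]=\frac43 2^{-b}$. By a union bound, the event $\mathcal E$ that $|Z_e|<b$ for all $e$ has probability at least $1-n^{-c}/2$. On $\mathcal E$, with $r$ as in Lemma 2,
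$$r+1-b\ \le\ N_e+Z_e\ \le\ r+b .$$
Write $Y_e=g_{N_e+Z_e}$, and note that $b/k\le\rho/2<1/4$. We split the edges into two classes, which depend only on the stream.

*Light edges: $x_e<3k/2$.* Here $N_e$ rounds $x_e$ to an adjacent integer without bias, with variance at most $1/4$. Put
$$\xi_e=N_e-x_e+Z_e\mathbf 1\{|Z_e|<b\}.$$
On $\mathcal E$ we have $N_e+Z_e\le2k$, so $Y_e=N_e+Z_e=x_e+\xi_e$.

*Heavy edges: $x_e\ge3k/2$.* Put $\xi_e=0$. Here $r\ge3k/2$, so $r+1-b\ge k$. On $\mathcal E$, inequality (2) gives
$$(1-\rho)x_e\le \exp(-b/k)\,g_{r+1}\le Y_e\le \exp(b/k)\,g_r\le(1+\rho)x_e .$$

On $\mathcal E$, every edge thus satisfies $(1-\rho)x_e\le Y_e-\xi_e\le(1+\rho)x_e$. Multiplying by $\frac2\epsilon L_e\succeq0$ and summing gives
$$(1-\rho)L_W\ \preceq\ L_{\widetilde{\mathcal G}}-4C\tau L_{K_n}-\frac2\epsilon\sum_e\xi_eL_e\ \preceq\ (1+\rho)L_W .$$
The $\xi_e$, without any conditioning on $\mathcal E$, satisfy the hypotheses of Lemma 1. So with probability at least $1-n^{-c}/2$, the matrix $\frac2\epsilon\sum_e\xi_eL_e$ lies between $\pm2C\tau L_{K_n}$. Both events hold with probability at least $1-n^{-c}$, and then (1) holds with $c_1=2C$ and $c_2=6C$. This proves Theorem 1. □

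## 4 Why privacy refers to the release

The statement in AUU calls the data structure private, while their proof concerns the one graph that is output. Our queues are not private either. This section, which is not needed for Theorem 1, shows that no algorithm with their error bound can have a private memory. It uses a packing argument in the style of Dwork et al. (2010).

**Proposition 1.** *Fix $n$, $\rho\in(0,1/2)$ and $0<c_1<c_2$. Let $\epsilon=1$, $\delta=1/W$ and $\tau=\sqrt{\log n\,\log(W/\delta)/n}$. For large $W$, no algorithm both has $(\epsilon,\delta)$-differentially private memory at time $W$ and satisfies (1) with probability at least $7/8$ for each stream and each release time.*

*Proof.* Let $m=\lceil2c_2n\tau\rceil=O(\sqrt{\log W})$ and $h=\lfloor\log(W/m)\rfloor$. For $0\le a<2^h$, let the stream $\mathsf S_a$ put weight 1 on a fixed edge $\{u,v\}$ at times $am+1,\dots,(a+1)m$, and weight 0 at all other times. For $0\le i<2^h$, the window at time $W+im$ has total weight $m$ if $a\ge i$, and 0 otherwise. When (1) holds at that time, $L_{\widetilde{\mathcal G}}[u,u]>m/2$ exactly when $a\ge i$.

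Feed zero-weight updates to separate copies of the memory at time $W$. This yields a $(1,\delta)$-private vector $y$ of answers to all the questions "is $a\ge i$?", each correct with probability at least $7/8$ under $\mathsf S_a$. A correct binary search for $a$ asks $h$ of these questions. Let $E_a$ be the event that $y$ is wrong on at most $h/4$ of them. By Markov's inequality, $E_a$ has probability at least $1/2$ under $\mathsf S_a$.

For fixed $y$ and uniform $a$, the number of wrong answers is $\mathrm{Binomial}(h,1/2)$, because each correct answer is a fresh fair bit. By Hoeffding's inequality and averaging, some $E_a$ has probability at most $\exp(-h/8)$ under the all-zero stream. That stream differs from $\mathsf S_a$ in $m$ updates, so applying Definition 1 $m$ times gives
$$\tfrac12\le \exp(m)\big(\exp(-h/8)+m\delta\big)=W^{-\Omega(1)}.$$
This is false for large $W$. □

The same proof rules out a private release at every time step with this error, since $y$ can be read from those releases.

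## 5 Conclusion

Private spectral approximation over a sliding window reduces to scalar counting, provided that the distribution of each counter depends only on its window sum. A randomly started wave has this property exactly. The factor $\log n$ in our space bound comes from the union bound over the noise variables, and we do not know whether it is necessary.
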